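# Bounded correlation clustering in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** In bounded correlation clustering a user limits the weight of the false negatives and false positives of a clustering by numbers $\mu_{\rm fn}$ and $\mu_{\rm fp}$, and asks for a lightest set of edges whose deletion makes these limits attainable. For a graph with $k$ negative edges, Geerts and Ndindi solve a linear program and round it to a set of weight at most $4\ln(k+1)(\mathrm{OPT}+\mu_{\rm fn}+\mu_{\rm fp})$. We give a randomized algorithm that runs in time $m\,\mathrm{polylog}(mU)$ on any graph with $m$ edges and integer weights at most $U$. For every fixed $\varepsilon>0$ it returns, with high probability, a set of weight at most $O(\log(k+1))(\mathrm{OPT}+\mu_{\rm fn})+(1+\varepsilon)\mu_{\rm fp}$. The hidden constant is larger than 4, but $k$ may be replaced by the size of the largest cluster of an optimal solution. In particular, we obtain $O(\log(k+1))$-approximations in nearly linear time for weighted correlation clustering on general graphs and for undirected multicut. The algorithm replaces the linear program by a voter process driven by single-commodity flows.

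**Keywords** Correlation clustering · Multicut · Approximation algorithms · Nearly linear time

## 1 Introduction

In correlation clustering [2], the edges of a graph are labeled "+" or "−" according to whether their endpoints are believed to be similar. A clustering can err in two ways. A positive edge between two clusters is a *false negative*, and a negative edge inside a cluster is a *false positive*.

Geerts and Ndindi [13] let a user bound the two kinds of error separately, by $\mu_{\rm fn}$ and $\mu_{\rm fp}$. When the bounds cannot be met, the user is shown a set $\Delta E$ of edges whose deletion repairs the instance. Their main result [13, Eq. (2)] is a polynomial-time algorithm with

$$w(\Delta E)\le 4\ln(k+1)\,(\mathrm{OPT}+\mu_{\rm fn}+\mu_{\rm fp}), \tag{1}$$

where $k$ is the number of negative edges and $\mathrm{OPT}$ is the weight of an optimal deletion set. The algorithm applies region growing [12] to a linear program with on the order of $km$ constraints. Solving that program takes almost all of the time in their experiments.

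This bottleneck is shared with the multicut problem. The known fast routes to a logarithmic ratio go through constant-factor approximations of multicommodity flow. These take time $m^{1+\xi}$, with a constant that grows without bound as $\xi\to0$ [15, 16]. The known methods that run in nearly linear time lose a higher power of the logarithm (see Sect. 6).

We show that a logarithmic ratio and nearly linear time can be had together. Our contributions are as follows.

- We give a randomized algorithm, **BVote**, for arbitrary graphs with integer weights at most $U$. For fixed $\varepsilon>0$ it runs in time $m\,\mathrm{polylog}(mU)$ and, with high probability, achieves
$$w(\Delta E)\le O(\log(k+1))\,(\mathrm{OPT}+\mu_{\rm fn})+(1+\varepsilon)\mu_{\rm fp}.$$
If the negative edges have unit weight, the last term drops to $\varepsilon\mu_{\rm fp}$ (Theorem 2).
- In this bound, $k$ can be replaced by the size of the largest cluster of an optimal solution. The algorithm does not need to know that size.
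- We obtain $O(\log(k+1))$-approximations in nearly linear time for weighted correlation clustering and for undirected multicut (Corollary 1). To our knowledge, these are the first such algorithms.

The worst-case order of the ratio remains logarithmic, and our constant is larger than the one in (1). The main gain is in running time.

*Organization of the paper.* Sect. 2 illustrates the idea. Sect. 3 states the problem and the results, and Sect. 4 collects the known tools that we use. The algorithm and its analysis are in Sect. 5. We discuss related work in Sect. 6 and conclude in Sect. 7.

## 2 Motivating example

The following informal example shows the central step.

*Example 1* Take two groups of $k$ vertices, each held together by very heavy positive edges. One positive edge of weight 1, the bridge, joins the groups. A perfect matching of negative edges also runs between them. The intended clustering cuts only the bridge.

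Give every vertex its own label and a mass of $1/(2k)$. Split the labels into two camps, and send flow along positive edges from one camp to the other. Each vertex may send or receive $\kappa$ times its mass. The flow pairs up vertices of opposite camps. Now toss a fair coin to choose a winning camp, and let the paired vertices of the losing camp copy the labels of their partners.

If a constant fraction of the mass is paired, the entropy of the labeling drops by a constant in expectation. So we expect only $O(\log k)$ such steps. In each step, an expected mass of at most $1/\kappa$ receives a label across the bridge. A label that has already crossed may be copied further, but it is equally likely to be overwritten, because the coin is fair. Mistakes therefore accumulate additively. When $\kappa$ is a large multiple of $\log k$, most vertices end with a label from their own group. Once no large flow remains, the corresponding small cuts separate the groups. □

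The same reasoning applies to every graph. It produces clusters that are right on most of the mass. Two further steps remove the remaining conflicts and extend the clusters to all vertices.

## 3 The bounded correlation clustering problem

### 3.1 Problem statement

Let $G=(V,E^+\cup E^-,w)$ be a graph with $m$ edges and weights in $\{1,\dots,U\}$. Parallel edges are allowed, but loops and isolated vertices are not. We assume $k=|E^-|\ge1$ and write $U^-$ for the largest weight of a negative edge.

A *clustering* $\mathcal C$ is a partition of $V$. The total weights of its false negatives and false positives are $w_{\rm fn}(\mathcal C)$ and $w_{\rm fp}(\mathcal C)$. It is *valid* if these are at most $\mu_{\rm fn}$ and $\mu_{\rm fp}$, respectively.

**Problem 1** (BOUNDED CORRELATION CLUSTERING [13]) Given $G$ and integers $\mu_{\rm fn},\mu_{\rm fp}\ge0$, find a set $\Delta E$ of edges of minimum weight such that $G-\Delta E$ has a valid clustering.

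Allowing edges to be relabeled does not change the optimum [13, Proposition 1]. For $\mu_{\rm fp}=0$, deciding whether $\mathrm{OPT}=0$ is the decision version of multicut, which is NP-hard [9]. This is why the guarantees contain an additive term in $\mu_{\rm fn}$.

Fix a maximal matching in $E^-$ and let $X$ be the set of its endpoints, called the *terminals*. Every negative edge has an endpoint in $X$, and $2\le|X|\le2k$.

**Definition 1** A triple of integers $(a,b,s)$ with $a,b\ge0$ and $s\ge1$ is *feasible* if there is a pseudometric $d:V\times V\to[0,1]$, called a *witness*, such that

$$\sum_{uv\in E^+}w_{uv}\,d(u,v)\le a,\qquad \sum_{uv\in E^-}w_{uv}\,(1-d(u,v))\le b,$$

and $|\{y\in X: d(x,y)\le\frac12\}|\le s$ for every $x\in X$.

Any clustering $\mathcal C$ gives a witness, by letting $d$ be 0 inside clusters and 1 between them. It shows that $(a,b,s)$ is feasible whenever $w_{\rm fn}(\mathcal C)\le a$, $w_{\rm fp}(\mathcal C)\le b$, and no cluster has more than $s$ terminals. Witnesses appear only in the analysis.

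### 3.2 Main results

Running times count arithmetic operations. "With high probability" means with probability at least $1-(m+1)^{-c}$, for any fixed $c$.

**Theorem 1** *There is a randomized algorithm that, given $G$, $\varepsilon\in(0,1]$ and a triple $(a,b,s)$, runs in time $m\cdot\mathrm{poly}(\log(mU),1/\varepsilon)$. If the triple is feasible, then with high probability it returns a clustering $\mathcal C$ with*

$$w_{\rm fn}(\mathcal C)\le O(\varepsilon^{-7}\log(s+1))\,a\qquad\text{and}\qquad w_{\rm fp}(\mathcal C)\le(1+\varepsilon)\,b.$$

**Theorem 2** *Let $\mathcal C_{\rm opt}$ be a clustering that is valid after the deletion of an optimal solution of Problem 1. Let $s$ be the largest number of terminals in one of its clusters, so $s\le 2k$. Given $G$, $\mu_{\rm fn}$, $\mu_{\rm fp}$ and $\varepsilon\in(0,1]$, algorithm* **BVote** *runs in time $m\cdot\mathrm{poly}(\log(mU),1/\varepsilon)$. It returns a set $\Delta E$ and a valid clustering of $G-\Delta E$. With high probability,*

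$$w(\Delta E)\le O(\varepsilon^{-7}\log(s+1))\,(\mathrm{OPT}+\mu_{\rm fn})+\varepsilon\mu_{\rm fp}+\min\{\mu_{\rm fp},\,U^--1\}.$$

**Corollary 1** *Consider weighted correlation clustering with $k$ negative edges, or undirected multicut with $k$ source–sink pairs, with integer weights at most $U$. Both problems have randomized $O(\log(k+1))$-approximation algorithms that succeed with high probability and run in time $m\,\mathrm{polylog}(mU)$. For multicut, $m$ counts edges and pairs together.*

## 4 Flows, codes and multiplicative weights

We use four known results.

**Fact 1** (Approximate maximum flow [28, 30]) *Given an undirected capacitated graph with $M$ edges, a source, a sink and $\gamma\in(0,1]$, one can compute a feasible flow and a source–sink cut whose capacity is at most $1+\gamma$ times the value of the flow. The algorithm takes time $M\cdot\mathrm{poly}(\log M,1/\gamma)$ and succeeds with high probability.*

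The statement includes the usual reduction to polynomially bounded capacities. The output can be checked in linear time, so we repeat each call until it is correct. Thus the flows and cuts below always have the stated properties. The time bounds then hold with high probability, and we abort a run that exceeds them.

**Fact 2** (Path decomposition [31]; see also [20]) *A feasible flow in a graph with $M$ edges can be decomposed, after its cycles are cancelled, into at most $M$ simple source–sink paths. The value and the first and last edge of every path can be listed in total time $O(M\log M)$.*

We write $\mathrm{ham}$ for the Hamming distance of two binary words divided by their length.

**Fact 3** (Good codes [32]) *There is an absolute constant $\theta\in(0,\frac14)$ such that, for every finite set $X$ with $|X|\ge2$, there is a map $c:X\to\{0,1\}^T$ with $T=O(\log|X|)$ and $\mathrm{ham}(c(z),c(z'))>2\theta$ for $z\ne z'$. In time $\mathrm{poly}(T)$ one can compute $c(z)$. In the same time, given a word $\omega$, one can find the $z$ with $\mathrm{ham}(\omega,c(z))\le\theta$ if it exists.*

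**Fact 4** (Multiplicative weights [5, Theorem 2.2], rescaled) *Let $J$ be a nonempty finite set, $\gamma\in(0,1]$ and $R(J)=\lceil5\gamma^{-2}\ln(|J|+1)\rceil$. Let $g^1,\dots,g^{R(J)}:J\to[0,3]$ be arbitrary, and let $y^t$ be the distribution on $J$ with $y^t(j)\propto\exp(-\frac\gamma3\sum_{t'<t}g^{t'}(j))$. Then for every $j\in J$,*

$$\frac1{R(J)}\sum_t g^t(j)\ \ge\ \frac1{R(J)}\sum_t\langle y^t,g^t\rangle-\gamma .$$

## 5 The BVote approximation algorithm

We describe the algorithm in Sect. 5.1, prove its guarantees in Sect. 5.2, and add some remarks in Sect. 5.3.

For $A\subseteq V$, let $\partial(A)$ be the weight of the positive edges with exactly one endpoint in $A$. A *partial clustering* $\mathcal Q$ is a family of disjoint subsets of $V$. It *covers* the vertices in their union. We put $\partial(\mathcal Q)=\sum_{Q\in\mathcal Q}\partial(Q)$, and let $w_{\rm fp}(\mathcal Q)$ be the weight of the negative edges that lie inside a member of $\mathcal Q$. A distribution $\lambda$ on $X$ is extended to $V$ by zero.

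For a triple $(a,b,s)$ with $a\ge1$ we use the parameters

$$\gamma=\frac{\varepsilon}{20},\qquad \delta=\frac{\gamma^3}{13},\qquad \eta=\frac{\theta\delta}{20},$$

$$L=\left\lceil\frac{20\ln(4es)}{\eta^2}\right\rceil,\qquad \kappa=\frac{40La}{\eta},\qquad \alpha=\frac{1280L}{\theta}+\frac{12}{\gamma^2}.$$

Note that $\alpha=O(\varepsilon^{-6}\log(s+1))$.

### 5.1 Algorithm BVote

The algorithm is built from three procedures. The first, **Vote** (Fig. 1), is the process of Example 1. It takes a distribution $\lambda$ that is positive on all terminals. The coordinates of the code $c$ from Fact 3 provide the ways of splitting the labels into two camps.

> **Vote**$(\lambda)$
>
> 1. Set $\ell(x):=x$ for all $x\in X$. For $i=0,\dots,L-1$, perform steps 2–4.
> 2. For each $j\le T$, add a source and a sink to $(V,E^+)$, whose edges have capacities $w$. Join each terminal $x$ by an edge of capacity $\kappa\lambda(x)$ to the source if $c_j(\ell(x))=1$, and to the sink otherwise. Compute a flow $f_j$ and a cut of capacity at most $2|f_j|$. Let $A_j\subseteq V$ be the source side of the cut.
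> 3. If $|f_j|<\eta\kappa$ for all $j$, let $\omega(v)\in\{0,1\}^T$ record the sets $A_j$ that contain $v$. Draw $r$ uniformly from $[0,\theta]$ and **return** the sets $Q_z=\{v\in V:\mathrm{ham}(\omega(v),c(z))\le r\}$, $z\in X$.
> 4. Otherwise, decompose some $f_j$ with $|f_j|\ge\eta\kappa$ into paths. Let $\kappa\,p(x,y)$ be the total value of the paths that enter $V$ at $x$ and leave it at $y$. Toss one fair coin.
>    - On heads, each $y$ joined to the sink takes the label $\ell(x)$ with probability $p(x,y)/\lambda(y)$.
>    - On tails, each $x$ joined to the source takes the label $\ell(y)$ with probability $p(x,y)/\lambda(x)$.
>
>    With the remaining probability a terminal keeps its label.
> 5. If the loop ends without returning, **fail**.

**Fig. 1** Procedure Vote

The probabilities in step 4 are well defined, because the capacities give $\sum_y p(x,y)\le\lambda(x)$ and $\sum_x p(x,y)\le\lambda(y)$. The sets $Q_z$ are disjoint by the distance of the code. They are found by decoding each word $\omega(v)$.

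Vote ignores the negative edges. The second procedure, **Clean** (Fig. 2), removes vertices from the sets $Q_z$ so that little negative weight remains inside them. Let $W=\bigcup_zQ_z$, and let $N$ be the set of negative edges that lie inside some $Q_z$. For $D\subseteq W$, let $\partial'(D)$ be the weight of the positive edges that lie inside some $Q_z$ and have exactly one endpoint in $D$.

> **Clean**$((Q_z)_{z\in X},\lambda)$
>
> 1. If $N=\emptyset$, **return** the sets $Q_z$. Otherwise, for $t=1,\dots,R(N)$, perform steps 2–4.
> 2. Let $y^t$ be the distribution on $N$ from Fact 4, and put $y^t(v)=\sum_{e\in N:\,v\in e}y^t(e)$.
> 3. Find $D_t\subseteq W$ that minimizes, up to a factor $1+\gamma$,
> $$F_t(D)=\frac\gamma a\,\partial'(D)+\frac\gamma\delta\,\lambda(D)+\sum_{v\in W\setminus D}y^t(v).$$
> 4. Find $\zeta^t\in[0,1]^N$ that maximizes $\langle y^t,\zeta\rangle$ subject to $\sum_{e\in N}w_e\zeta(e)\le b$. Set $g^t(e):=|e\cap D_t|+\zeta^t(e)$.
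> 5. Let $\bar x(v)$ be the fraction of the sets $D_t$ that contain $v$. Draw $r$ uniformly from $[0,\gamma]$, put $D=\{v\in W:\bar x(v)>r\}$, and **return** the sets $Q_z\setminus D$.

**Fig. 2** Procedure Clean

Step 3 is an undirected minimum cut problem, so Fact 1 applies. Give the positive edges inside the sets $Q_z$ the capacities $\gamma w/a$. Join each $v\in W$ to a source with capacity $y^t(v)$ and to a sink with capacity $\gamma\lambda(v)/\delta$. Then $F_t(D)$ is the capacity of the cut with source side $D$. Step 4 is a fractional knapsack problem, solved by sorting.

Call a partial clustering $\mathcal Q$ *good for $\lambda$* if it covers $\lambda$-mass at least $1-\gamma$ and

$$\partial(\mathcal Q)\le\alpha a,\qquad w_{\rm fp}(\mathcal Q)\le\frac b{1-7\gamma}.$$

This can be checked in linear time. The third procedure, **Cover** (Fig. 3), combines good partial clusterings into a clustering. It is the algorithm of Theorem 1.

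> **Cover**$(a,b,s)$
>
> 1. If $a=0$, **return** the connected components of $(V,E^+)$.
> 2. For $t=1,\dots,R(X)$, let $\lambda^t$ be the distribution on $X$ from Fact 4. Run Vote and then Clean until they yield a partial clustering $\mathcal Q^t$ that is good for $\lambda^t$, and **fail** after $O(\log(2m/\varepsilon))$ attempts. Let $g^t(x)=1$ if $\mathcal Q^t$ covers $x$, and $g^t(x)=0$ otherwise.
> 3. Let $\mathrm{cov}(v)$ be the fraction of the $\mathcal Q^t$ that cover $v$. Draw $r$ uniformly from $[\frac14,\frac12]$, and make $Z=\{v:\mathrm{cov}(v)<r\}$ one cluster.
> 4. Order the indices $t$ uniformly at random. Assign each $v\notin Z$ to the pair $(t,Q)$, where $t$ is the first index that covers $v$ and $v\in Q\in\mathcal Q^t$. Vertices with the same pair form a cluster.
> 5. **Return** the clustering if $w_{\rm fn}\le32\alpha a/\gamma$ and $w_{\rm fp}\le(1+\varepsilon)b$. Otherwise repeat from step 3, and **fail** after $O(\varepsilon^{-1}\log(2m))$ attempts.

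**Fig. 3** Procedure Cover

Finally, **BVote** (Fig. 4) tries all possible magnitudes of $\mathrm{OPT}$ and $s$.

> **BVote**$(G,\mu_{\rm fn},\mu_{\rm fp},\varepsilon)$
>
> 1. Run Cover$(\mu_{\rm fn}+o,\ \mu_{\rm fp}+o,\ s')$ for all $o\in\{0,1,2,4,\dots\}$ with $o\le2mU$ and all $s'\in\{1,2,4,\dots\}$ with $s'\le2|X|$.
> 2. Consider each clustering returned, and also the clustering into singletons. Delete its false negatives one at a time until their weight is at most $\mu_{\rm fn}$. Do the same for its false positives and $\mu_{\rm fp}$.
> 3. **Return** the lightest deletion set found, together with its clustering.

**Fig. 4** Algorithm BVote

### 5.2 Correctness and approximation guarantee

Throughout Lemmas 1–4, $(a,b,s)$ is a feasible triple with $a\ge1$, and $d$ is a witness for it.

We follow two quantities during Vote. The first is the *error* of the labeling,

$$\mathrm{Err}(\ell)=\sum_{x\in X}\lambda(x)\,d(x,\ell(x)),$$

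which is initially zero. In Lemmas 1 and 2, $\ell$ and $\ell'$ are the labelings before and after one execution of step 4. Expectations there are conditioned on everything that precedes the coin toss.

**Lemma 1** $\mathbb E[\mathrm{Err}(\ell')]\le\mathrm{Err}(\ell)+a/\kappa$.

*Proof* Apply the triangle inequality along each flow path. The paths load each positive edge by at most its weight, so

$$\kappa\sum_{x,y}p(x,y)\,d(x,y)\le\sum_{uv\in E^+}w_{uv}\,d(u,v)\le a. \tag{2}$$

Put $e(x)=d(x,\ell(x))$. If $y$ takes the label of $x$, its distance to the new label is at most $d(x,y)+e(x)$. So on heads the expected change of the error is at most

$$\sum_{x,y}p(x,y)\,\bigl(d(x,y)+e(x)-e(y)\bigr).$$

On tails it is at most

$$\sum_{x,y}p(x,y)\,\bigl(d(x,y)+e(y)-e(x)\bigr).$$

The average of these two sums is at most $a/\kappa$, by (2). □

The second quantity is a truncated entropy. For $z\in X$ let

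$$q_z=\lambda(\ell^{-1}(z)),\qquad \beta_z=\lambda(\{x\in X:d(x,z)\le\tfrac12\}).$$

Define

$$h_z(q)=\begin{cases}q+q\ln(4\beta_z/q)&\text{if }0\le q\le4\beta_z,\\ 4\beta_z&\text{if }q>4\beta_z,\end{cases}\qquad\qquad \Phi(\ell)=\sum_{z\in X}h_z(q_z),$$

with $h_z(0)=0$. The derivative of $h_z$ is $\max\{0,\ln(4\beta_z/q)\}$, so $h_z$ is concave and nonnegative.

By the symmetry of $d$ and Definition 1, $\sum_z\beta_z\le s$. Initially $q_z=\lambda(z)\le\beta_z$. Jensen's inequality therefore bounds the initial value of $\Phi$ by

$$1+\sum_z\lambda(z)\ln\frac{4\beta_z}{\lambda(z)}\ \le\ 1+\ln\sum_z4\beta_z\ \le\ \ln(4es). \tag{3}$$

**Lemma 2** *If $\mathrm{Err}(\ell)\le\eta/4$, then $\mathbb E[\Phi(\ell')]\le\Phi(\ell)-\eta^2/2$.*

*Proof* Let $\phi_z$ be the sum of $p(x,y)$ over the pairs in which $x$ or $y$ holds the label $z$. All holders of a label are in the same camp, so

$$0\le\phi_z\le q_z,\qquad \sum_z\phi_z=\frac{2|f_j|}{\kappa}\ge2\eta.$$

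If the camp of $z$ wins the toss, the expected new mass of $z$ is $q_z+\phi_z$. If it loses, that expectation is $q_z-\phi_z$. By concavity, the new mass $q'_z$ satisfies

$$\mathbb E[h_z(q'_z)]\le\tfrac12h_z(q_z+\phi_z)+\tfrac12h_z(q_z-\phi_z)\le h_z(q_z). \tag{4}$$

Call $z$ *light* if $0<q_z\le2\beta_z$, and *heavy* if $q_z>2\beta_z$. For a light label we have $q_z+\phi_z\le4\beta_z$. With $u=\phi_z/q_z\in[0,1]$, the middle term of (4) then equals

$$h_z(q_z)-\frac{q_z}2\bigl((1+u)\ln(1+u)+(1-u)\ln(1-u)\bigr)\ \le\ h_z(q_z)-\frac{\phi_z^2}{2q_z}.$$

For a heavy label, holders of total mass at least $q_z-\beta_z\ge q_z/2$ are at distance more than $\frac12$ from $z$. They contribute at least $q_z/4$ to the error. The heavy labels thus have total mass at most $4\,\mathrm{Err}(\ell)\le\eta$, which gives $\sum_{z\text{ light}}\phi_z\ge\eta$. By the Cauchy–Schwarz inequality and $\sum_zq_z=1$, the expected decrease of $\Phi$ is at least

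$$\sum_{z\text{ light}}\frac{\phi_z^2}{2q_z}\ \ge\ \frac12\Bigl(\sum_{z\text{ light}}\phi_z\Bigr)^2\ \ge\ \frac{\eta^2}2. \qquad\square$$

For the sets returned by Vote, put $\rho(v)=d(v,z)$ if $v\in Q_z$, and $\rho(v)=1$ if $v$ is not covered.

**Lemma 3** *With probability at least $3/5$, Vote returns sets with*

$$\sum_z\partial(Q_z)\le\frac{1280La}\theta\qquad\text{and}\qquad\sum_{x\in X}\lambda(x)\rho(x)\le\delta. \tag{5}$$

*Proof* Let $\ell_i$ be the labeling after $i$ executions of step 4. Let $I$ be the least $i$ such that $i=L$, or $\mathrm{Err}(\ell_i)>\eta/4$, or the procedure returns in iteration $i$. The event $I>i$ is determined before the coin of iteration $i$ is tossed. We may therefore sum Lemmas 1 and 2 over the iterations $i<I$. Using (3) and $\Phi\ge0$, we obtain

$$\mathbb E[I]\le\frac{2\ln(4es)}{\eta^2}\le\frac L{10},\qquad \mathbb E[\mathrm{Err}(\ell_I)]\le\frac{La}\kappa=\frac\eta{40}.$$

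By Markov's inequality, each of the events $I=L$ and $\mathrm{Err}(\ell_I)>\eta/4$ has probability at most $1/10$. So with probability at least $4/5$ the procedure returns from a labeling $\ell$ with $\mathrm{Err}(\ell)\le\eta/4$. Condition on such a run, up to the choice of $r$.

All cuts of the last iteration have capacity at most $2\eta\kappa$. That is, for every $j$,

$$\partial(A_j)+\kappa\,\lambda(\{x\in X:\omega_j(x)\ne c_j(\ell(x))\})\le2\eta\kappa.$$

Averaging over $j$ gives

$$\sum_{uv\in E^+}w_{uv}\,\mathrm{ham}(\omega(u),\omega(v))\le2\eta\kappa,\qquad \sum_{x\in X}\lambda(x)\,\mathrm{ham}(\omega(x),c(\ell(x)))\le2\eta.$$

A word $\omega(u)$ is within distance $\theta$ of at most one codeword. Hence, for any edge $uv$, the probability that some $Q_z$ contains $u$ but not $v$ is at most $\mathrm{ham}(\omega(u),\omega(v))/\theta$. Also $\Pr[x\notin Q_{\ell(x)}]\le\mathrm{ham}(\omega(x),c(\ell(x)))/\theta$. Therefore

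$$\mathbb E\Bigl[\sum_z\partial(Q_z)\Bigr]\le\frac{4\eta\kappa}\theta=\frac{160La}{\theta},\qquad \mathbb E\bigl[\lambda(\{x:x\notin Q_{\ell(x)}\})\bigr]\le\frac{2\eta}\theta.$$

With probability at least $3/4$, neither quantity exceeds eight times its bound. This gives the first part of (5). For the second part, $\rho(x)=d(x,\ell(x))$ if $x\in Q_{\ell(x)}$, and $\rho(x)\le1$ always. So $\sum_x\lambda(x)\rho(x)\le\eta/4+16\eta/\theta\le\delta$. The overall probability is at least $\frac45\cdot\frac34=\frac35$. □

We next turn to Clean.

**Lemma 4** *If the sets $Q_z$ satisfy (5), then with probability at least $1/2$, Clean returns a partial clustering that is good for $\lambda$.*

*Proof* By (5), $\lambda(V\setminus W)\le\delta$. If $N=\emptyset$, the sets $Q_z$ are therefore already good. So assume $N\neq\emptyset$ and fix $t$. Since $\sum_vy^t(v)=2$, we have $F_t(\emptyset)=2$, and hence

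$$F_t(D_t)\le\min_DF_t(D)+2\gamma\le3. \tag{6}$$

To bound the minimum, consider $D^*=\{v\in W:\rho(v)>r^*\}$ with $r^*$ uniform in $[0,1]$. For $u,v$ in the same set $Q_z$, the triangle inequality gives

$$|\rho(u)-\rho(v)|\le d(u,v)\le\rho(u)+\rho(v). \tag{7}$$

The left inequality yields $\mathbb E[\partial'(D^*)]\le a$, and (5) yields $\mathbb E[\lambda(D^*)]\le\delta$. Thus

$$\min_DF_t(D)\le\mathbb E[F_t(D^*)]\le2\gamma+2-\sum_vy^t(v)\rho(v).$$

The vector $(1-d(u,v))_{uv\in N}$ is feasible in step 4. With the right inequality of (7), this shows

$$\sum_vy^t(v)\rho(v)\ \ge\sum_{uv\in N}y^t(uv)\,d(u,v)\ \ge\ 1-\langle y^t,\zeta^t\rangle.$$

On the other hand, $F_t(D_t)\ge2-\sum_{v\in D_t}y^t(v)$. Combining these bounds with (6),

$$\langle y^t,g^t\rangle=\sum_{v\in D_t}y^t(v)+\langle y^t,\zeta^t\rangle\ge1-4\gamma.$$

Let $\bar\zeta$ be the average of the $\zeta^t$. By Fact 4, every $uv\in N$ satisfies

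$$\bar x(u)+\bar x(v)+\bar\zeta(uv)\ge1-5\gamma.$$

If neither endpoint is in $D$, then $\bar x(u),\bar x(v)\le\gamma$, and so $\bar\zeta(uv)\ge1-7\gamma$. As $\sum_ew_e\bar\zeta(e)\le b$, the negative edges inside the returned sets weigh at most $b/(1-7\gamma)$.

By (6), $\partial'(D_t)\le3a/\gamma$ and $\lambda(D_t)\le3\delta/\gamma$ for all $t$. The threshold $r$ separates $u$ from $v$ with probability at most $|\bar x(u)-\bar x(v)|/\gamma$. It puts $v$ into $D$ with probability at most $\bar x(v)/\gamma$. Hence

$$\mathbb E[\partial'(D)]\le\frac{3a}{\gamma^2},\qquad\mathbb E[\lambda(D)]\le\frac{3\delta}{\gamma^2}.$$

With probability at least $1/2$, neither quantity exceeds four times its bound. In that case the uncovered mass is at most $\delta+12\delta/\gamma^2\le\gamma$, and

$$\sum_z\partial(Q_z\setminus D)\le\sum_z\partial(Q_z)+\partial'(D)\le\alpha a.\qquad\square$$

*Proof of Theorem 1* Suppose first that $a=0$. A witness then vanishes within each component of $(V,E^+)$. The negative edges inside the components therefore weigh at most $b$, and step 1 of Cover is correct.

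Now let $a\ge1$ and $R=R(X)$. By Lemmas 3 and 4, each attempt in step 2 succeeds with probability at least $3/10$. So with high probability all the $\mathcal Q^t$ are found. We have $\langle\lambda^t,g^t\rangle\ge1-\gamma$ for all $t$. Fact 4 gives $\mathrm{cov}(x)\ge1-2\gamma>\frac12$ for every terminal $x$. In particular, $Z$ contains no terminal.

Consider a positive edge $e=uv$. Let $n_e$ be the number of indices $t$ for which some member of $\mathcal Q^t$ contains exactly one of $u$ and $v$. Then $\sum_ew_en_e\le R\alpha a$. The edge can be cut in two ways.

- Exactly one endpoint lies in $Z$. Since $|\mathrm{cov}(u)-\mathrm{cov}(v)|\le n_e/R$, this has probability at most $4n_e/R$.
- Neither endpoint lies in $Z$, and they are assigned to different pairs. Then at least $R/4$ indices cover $u$ or $v$, and the first of them is among the $n_e$ indices above. This also has probability at most $4n_e/R$.

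So the clustering of steps 3 and 4 has $\mathbb E[w_{\rm fn}]\le8\alpha a$.

Next consider a negative edge $xv$, where $x$ is a terminal. It is a false positive only if, for the first index $t$ that covers $x$, both endpoints lie in one member of $\mathcal Q^t$. That index is uniform among at least $(1-2\gamma)R$ candidates. Hence

$$\mathbb E[w_{\rm fp}]\le\frac{\sum_tw_{\rm fp}(\mathcal Q^t)}{(1-2\gamma)R}\le\frac b{(1-2\gamma)(1-7\gamma)}\le\frac b{1-9\gamma}.$$

Since $\gamma=\varepsilon/20$, we have $(1+\gamma)/(1-9\gamma)\le1+\varepsilon$. Markov's inequality now gives

$$\Pr[w_{\rm fp}>(1+\varepsilon)b]\le\frac1{1+\gamma}\le1-\frac\gamma2,\qquad\Pr\Bigl[w_{\rm fn}>\frac{32\alpha a}\gamma\Bigr]\le\frac\gamma4.$$

When $b=0$, the first probability is zero. Each attempt thus passes the test of step 5 with probability at least $\gamma/4$, and with high probability one of them does. Finally, $32\alpha/\gamma=O(\varepsilon^{-7}\log(s+1))$.

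For the running time we may assume $s\le|X|$, since lowering $s$ to $|X|$ preserves feasibility. A call of Vote uses at most $LT$ flow computations, $L$ path decompositions and $|V|$ decodings. A call of Clean uses $R(N)$ flow computations and as many sorts. Cover calls each of them $O(R\log(2m/\varepsilon))$ times. All networks have $O(m)$ edges. The numbers $L$, $T$, $R$ and $R(N)$ are polynomial in $\log m$ and $1/\varepsilon$. Facts 1–3 give the stated time, whether or not the triple is feasible. □

*Proof of Theorem 2* Every candidate in step 2 of BVote is valid after its deletions. The time bound follows from Theorem 1, because step 1 makes $\mathrm{polylog}(mU)$ calls.

In the original graph, $\mathcal C_{\rm opt}$ has $w_{\rm fn}\le\mu_{\rm fn}+\mathrm{OPT}$ and $w_{\rm fp}\le\mu_{\rm fp}+\mathrm{OPT}$. One of the calls has $\mathrm{OPT}\le o\le2\,\mathrm{OPT}$ and $s\le s'\le2s$, and its triple is feasible. With high probability it returns a clustering $\mathcal C$ with

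$$w_{\rm fn}(\mathcal C)\le O(\varepsilon^{-7}\log(s+1))(\mu_{\rm fn}+\mathrm{OPT}),\qquad w_{\rm fp}(\mathcal C)\le(1+\varepsilon)\mu_{\rm fp}+4\,\mathrm{OPT}.$$

The positive edges deleted for $\mathcal C$ weigh at most $w_{\rm fn}(\mathcal C)$, and the negative ones at most $w_{\rm fp}(\mathcal C)$.

Suppose that some negative edge is deleted. Before the last such deletion, the remaining false positives weigh at least $\mu_{\rm fp}+1$. So the deleted negative weight is also at most $w_{\rm fp}(\mathcal C)-\mu_{\rm fp}-1+U^-$. In all cases it is at most

$$4\,\mathrm{OPT}+\varepsilon\mu_{\rm fp}+\min\{\mu_{\rm fp},U^--1\}.$$

Adding the positive and negative parts proves the theorem. □

*Proof of Corollary 1* For correlation clustering, apply Theorem 2 with $\mu_{\rm fn}=\mu_{\rm fp}=0$ and $\varepsilon=1$. Then $\mathrm{OPT}$ is the minimum weight of disagreements, and $\Delta E$ consists of the disagreements of the returned clustering.

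For multicut, make the given edges positive and turn each source–sink pair into a negative edge of weight 1. Run Cover$(a,0,|X|)$ with $\varepsilon=1$ for $a=0,1,2,4,\dots$ up to $2mU$. Among the returned clusterings without false positives, take the one with the lightest false negatives. These edges form a multicut. One value of $a$ lies between the optimum and twice the optimum, and Theorem 1 applies to it. □

### 5.3 Remarks

A witness need not come from a clustering. Theorem 1 therefore compares the output with every solution of the metric relaxation, although no such solution is computed. Against fractional witnesses the order $\log k$ cannot be improved, because the multicut relaxation has integrality gap $\Omega(\log k)$ [12].

For fixed $\varepsilon$, one call of Cover makes $O(\log^4(2m))$ single-commodity flow computations, each of constant accuracy. We have not tried to optimize this number, the constants, or the dependence on $\varepsilon$.

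## 6 Related work

The closest work is that of Geerts and Ndindi [13], who introduced the problem and proved (1). Logarithmic approximations for correlation clustering on general graphs are due to Charikar, Guruswami and Wirth [6] and to Demaine et al. [10]. All of these rest on the region growing of Garg, Vazirani and Yannakakis [12]. A constant ratio is ruled out under the Unique Games Conjecture [7].

Our refinements of the parameter $k$ have precedents in polynomial time. Günlük [14] replaced $k$ by the vertex cover number of the demand graph. Lee [22] obtained ratios logarithmic in the piece size for partitioning a graph into small pieces.

The multicut relaxation can be solved to fixed accuracy in time $\tilde O(m^2)$ [11] or $\tilde O(mn)$ [25], where $n=|V|$. Mądry [24] and Chuzhoy [8] reach time $m^{1+\xi}$ with polylogarithmic ratios whose exponents grow as $\xi\to0$. Haeupler et al. [15, 16] approximate multicommodity flow in time $m^{1+\xi}$ within a constant depending on $\xi$.

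In nearly linear time one can build a tree that preserves all cuts within a factor $O(\log^4n)$ [28, 29]. Recent work [17] obtains hierarchical congestion approximators of quality $O(\log n\log\log n\sqrt{\log n/\xi})$ and expander decompositions of overhead $O(\log n\sqrt{\log n/\xi})$, from a cut oracle that takes time $\tilde O(m+n^{1+\xi})$. In polynomial time, overhead $\log^{1+o(1)}n$ is known [4]. Lemma 3 can be read as a decomposition with logarithmic overhead. It holds only on average and for a fixed witness, so it is much weaker than an expander decomposition.

Several ideas in the algorithm are borrowed.

- Partitioning through single-commodity flows comes from the cut-matching game [20, 27]. An entropy potential for that game appears in [19].
- Label copying is the voter model [18]. The fair growth and shrinkage of a label resembles the evolving set process [26].
- Separating many labels by logarithmically many bipartitions is the idea behind the isolating cuts lemma [1, 23]. We add an error-correcting code so that the average cost of the cuts is paid, rather than their sum.
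- Covering by multiplicative weights and then resolving overlaps in random order follows [3] and [21].

What is new, to our knowledge, is the voter process driven by flows, with its analysis in Lemmas 1–3.

## 7 Conclusion

Bounded correlation clustering admits a logarithmic guarantee in randomized nearly linear time, with no logarithmic loss on the false positives. The same algorithm gives $O(\log(k+1))$-approximations in nearly linear time for weighted correlation clustering and undirected multicut. We have not evaluated it experimentally. It remains to be seen whether the voter process can be derandomized, and whether the factor $1+\varepsilon$ in Theorem 1 can be removed within the same running time.
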